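# Discrete TGV denoising with unbounded contrast is P-hard at a fixed tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract** For total variation (TV) denoising with weight $\alpha$, a bounded number of first-order iterations determines the minimizer up to any fixed fraction of $\alpha$ in the root mean square sense, whatever the size and contrast of the image. Second-order total generalized variation (TGV) is shown to behave differently. For its isotropic forward-difference discretization and any fixed weights $\alpha_0>\alpha_1>0$, linear programs are encoded in images so that the sign of the optimal value can be read off from a coarse approximation of any subgradient. Consequently, denoising to a root mean square error of a fixed small multiple of $\alpha_1$ is P-hard, and so is evaluating the functional. An unconditional bound is also derived. Every method whose iterations consist of sign tests and polynomially many rational functions of polynomial degree needs $\Omega(N^{1/4}/\sqrt{\log N})$ iterations on some image with $N$ pixels. This class permits exact linear solves with image-dependent preconditioners. The hard images have gray values with $O(N^{3/2})$ bits, and they remain hard when noise is added.

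**Keywords** Total generalized variation · Variational image denoising · Preconditioning · Linear programming · P-hardness · Lower complexity bounds

## 1 Introduction

This paper is concerned with the cost of solving the denoising problems

$$\min_u\ \tfrac12\|u-f\|_2^2+\alpha\,\mathrm{TV}(u),\qquad\qquad \min_u\ \tfrac12\|u-f\|_2^2+\mathrm{TGV}(u) \tag{1}$$

on a square grid with $N$ pixels. Here TGV is the second-order total generalized variation [6] with weights $\alpha_0,\alpha_1$, discretized as by Bredies and Sun [7]. The TGV minimizer $u^*$ differs from $f$ by at most $4\alpha_1$ in each pixel. A modest goal for a solver is therefore

$$N^{-1/2}\|u-u^*\|_2\le\gamma\alpha_1 \tag{2}$$

with a fixed $\gamma>0$. This improves the guarantee for the trivial answer $u=f$ by a constant factor.

For TV, the corresponding goal is reached by $O(1/\gamma)$ accelerated gradient steps, uniformly over all images. For TGV, the available bounds depend on the image. Bredies and Sun [7] obtain an ergodic rate $O(1/k)$ for a preconditioned Douglas-Rachford iteration. They design block preconditioners and a modified primal-dual gap for TGV, and leave acceleration open. This raises the question whether better preconditioners and step sizes can make TGV as easy as TV. We show that the uniform guarantee for TV is out of reach.

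**Theorem 1** *Fix $\alpha_0>\alpha_1>0$ and let $\gamma=10^{-5}\min\{1,\alpha_0/\alpha_1-1\}$. For the functional (3) below and integer images with $O(N^{3/2})$ bits per pixel, the following holds.*

*(i) Computing an image $u$ that satisfies (2) is P-hard under NC reductions.*

*(ii) Computing $\mathrm{TGV}(f)$ with absolute error at most $\gamma\alpha_1N/2$ is P-hard under NC reductions with two queries.*

*(iii) For large $N$, a method of size $Q\ge2N$ that always attains (2) within $k$ iterations satisfies*
$$(k+3)^2\log_2Q\ge\sqrt N/500 .$$

NC denotes polylogarithmic parallel time with polynomially many processors. Thus (i) and (ii) say that linear programming, and every other problem solvable in polynomial time, reduces to these tasks. A method of size $Q$ evaluates up to $Q$ rational functions of degree at most $Q$ per iteration and branches on their signs, see Definition 1. Statement (iii) uses no unproved hypothesis.

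The theorem covers the ratio $\alpha_0=2\alpha_1$ used in [7]. The gap of [7, Section 6.2] dominates $\frac12\|u-u^*\|_2^2$, so the theorem also applies to that stopping criterion with the normalized tolerance $\gamma^2\alpha_1^2/2$. The contrast of the hard images is exponentially large compared with $\alpha_1$. Some growth is necessary, since bounded contrast gives an iteration count independent of $N$ (Proposition 1).

We briefly relate this to earlier work. Accelerated rates under strong convexity are found in [2, 3, 9] and, for Douglas-Rachford methods, in [8]. The TGV problem is not strongly convex in its auxiliary vector field, and for such problems Valkonen and Pock [16] prove mixed rates $O(1/k^2)+O(1/k)$. On the side of hardness, linear programming is P-complete [10, 11] and reduces to two-commodity flow [12]. Closest to our subject, Kyng and Zhang [13] reduce general linear systems to truss systems and to the Newton systems of isotropic TV on general graphs. Their results concern accurate linear solves, whereas (2) concerns the denoising problem on the pixel grid, at an accuracy for which TV is easy.

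Our proof uses the mechanical reading of the symmetrized derivative from plasticity [15]. The counting argument for (iii) follows Mulmuley [14] and is applied to the folding construction of [4, 17]. Widely separated scales were used in [1] to obtain lower bounds for interior point methods.

The paper proceeds as follows. Section 2 fixes the discretization and records the easy cases. Section 3 contains the main step, the encoding of linear programs in subgradients of TGV. Theorem 1 is deduced in Section 4, and Section 5 discusses its scope.

## 2 The Discrete Problem and Its Primal-Dual Gap

Let $\Omega\subset\mathbf Z^2$ be an $n\times n$ block and $N=n^2$. The forward differences $\partial_x$ and $\partial_y$ are set to zero in the last column and the last row, respectively. For $u:\Omega\to\mathbf R$ and $w:\Omega\to\mathbf R^2$, put

$$\nabla u=(\partial_xu,\partial_yu),\qquad \mathcal Ew=\big(\partial_xw^1,\ \partial_yw^2,\ \tfrac12(\partial_yw^1+\partial_xw^2)\big).$$

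Pairs carry the Euclidean product, and triples carry the product $q\cdot\tilde q=q^1\tilde q^1+q^2\tilde q^2+2q^3\tilde q^3$. We write $|\cdot|$ for the pointwise norms and $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ for the resulting norms on $\Omega$. As in [7, Section 5],

$$\mathrm{TGV}(u)=\min_w\ \alpha_1\|\nabla u-w\|_1+\alpha_0\|\mathcal Ew\|_1 . \tag{3}$$

This is a seminorm bounded by $4\alpha_1\|u\|_1$. Hence each $r\in\partial\,\mathrm{TGV}(h)$ satisfies $\langle h,r\rangle=\mathrm{TGV}(h)$, $\langle\cdot,r\rangle\le\mathrm{TGV}$ and $\|r\|_\infty\le4\alpha_1$. For the minimizer in (1),

$$f-u^*\in\partial\,\mathrm{TGV}(u^*),\qquad\|f-u^*\|_\infty\le4\alpha_1. \tag{4}$$

Call $q:\Omega\to\mathbf R^3$ *admissible* if $\|q\|_\infty\le\alpha_0$ and $p=\mathcal E^*q$ satisfies $\|p\|_\infty\le\alpha_1$. For such $q$, let $r(q)=\nabla^*p$ and

$$\mathfrak G(u,w;q)=\sum_\Omega\big(\alpha_1|\nabla u-w|-(\nabla u-w)\cdot p\big)+\sum_\Omega\big(\alpha_0|\mathcal Ew|-\mathcal Ew\cdot q\big). \tag{5}$$

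All terms are non-negative, and the linear parts add up to $-\langle u,r(q)\rangle$. Therefore
$$0\le\mathrm{TGV}(u)-\langle u,r(q)\rangle\le\mathfrak G(u,w;q).$$

**Lemma 1** *Let $q$ be admissible, $\mu\in\mathbf R$ and $\|h-u-\mu g\|_\infty\le S$. Then, for every $w$ and every $r\in\partial\,\mathrm{TGV}(h)$,*
$$\mu\langle g,r-r(q)\rangle\ge-\mathfrak G(u,w;q)-8\alpha_1NS .$$

*Proof* Combine the three estimates $\langle h,r-r(q)\rangle\ge0$, $\langle u,r-r(q)\rangle\le\mathfrak G(u,w;q)$ and $\|r-r(q)\|_\infty\le8\alpha_1$. □

Single terms of (5) will be estimated by

$$|X+Z|-(X+Z)\cdot\frac X{|X|}\le\frac{|Z|^2}{2|X|}\qquad(X\ne0), \tag{6}$$

which follows from the concavity of the square root.

The following consequences of known rates serve only for comparison.

**Proposition 1** *(i) For TV denoising, $k$ accelerated projected gradient steps on the dual problem give $N^{-1/2}\|u^k-u^*\|_2\le6\alpha/(k+1)$ for every $f$. For TGV with $\alpha_1\ge4\alpha_0$, the same holds with $16\alpha_0$ in place of $6\alpha$.*

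*(ii) For TGV with any weights, the ergodic iterates of the method in [9] with suitable step sizes satisfy*
$$N^{-1}\|u^k-u^*\|_2^2\le C\alpha_1(\|f\|_\infty+\alpha_1)/k,$$
*where $C$ depends only on $\rho=\alpha_0/\alpha_1$.*

*Proof* (i) The dual objective $\frac12\|f-\nabla^*p\|_2^2$ on $\{\|p\|_\infty\le\alpha\}$ has an $8$-Lipschitz gradient. By [2, Theorem 4.4], its error after $k$ steps from zero is at most $16\alpha^2N/(k+1)^2$. This error dominates $\frac12\|u^k-u^*\|_2^2$ for $u^k=f-\nabla^*p^k$. If $\alpha_1\ge4\alpha_0$, the bound $\|\mathcal Ez\|_1\le4\|z\|_1$ shows that $w=\nabla u$ is optimal in (3). The argument then applies to $\mathcal E\nabla$, whose norm is at most $8$.

(ii) Let $w^*$ be optimal in (3) for $u^*$. Fix a pixel $z_0$ and put $\zeta(z)=(1+\frac1{4\rho})^{-\|z-z_0\|_1}$. Comparing $w^*$ with $(1-\zeta)w^*$ gives
$$\sum\zeta|\nabla u^*-w^*|\le\sum\zeta|\nabla u^*|+\tfrac12\sum\zeta|w^*|.$$
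Hence $|w^*(z_0)|\le4\sum\zeta|\nabla u^*|\le C(\|f\|_\infty+\alpha_1)$. Start the method at zero and balance the step sizes. By [9, Theorem 1], the ergodic Lagrangian gap at a saddle point is then at most $C\|(u^*,w^*)\|_2\|(p^*,q^*)\|_2/k$. This gap dominates $\frac12\|u^k-u^*\|_2^2$. □

## 3 Encoding Linear Programs in Subgradients

We use linear programs of the form

$$\operatorname{val}(c)=\max\{\langle c,x\rangle\mid x\ge0,\ Ax=\mathbf 1\}, \tag{7}$$

where $A$ has entries in $\{0,1\}$ and no zero column, and the feasible set is non-empty.

**Theorem 2** *Let $\alpha_0>\alpha_1>0$, let $\gamma$ be as in Theorem 1, and let $n\ge n_0(\alpha_0/\alpha_1)$. Suppose that $A$ in (7) has at most $n/30$ ones, and let $H\ge8^N$ be an integer. Then there are an integer image $f_0$ with $\|f_0\|_\infty\le H^{O(n)}$, an image $g$ with values in $\{0,-1\}$, and a pixel $\pi_l$ for each column $l$ of $A$, with the following property.*

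*Let $\|c\|_\infty\le1$, $S\ge1$ and $f_c=f_0-H\sum_lc_l\mathbf 1_{\{\pi_l\}}$. For every $h$ with $\|h-f_c\|_\infty\le S$ and every $r\in\partial\,\mathrm{TGV}(h)$,*

$$\begin{aligned}\operatorname{val}(c)\le-8^NS/H\quad&\Longrightarrow\quad\langle g,r\rangle\le\gamma\alpha_1N,\\ \operatorname{val}(c)\ge 8^NS/H\quad&\Longrightarrow\quad\langle g,r\rangle\ge4\gamma\alpha_1N.\end{aligned}$$

*The data $f_0,g,\pi_l$ can be computed from $A,n,H$ in NC.*

It helps to regard $w$ as a displacement and $q$ as a stress. The image $f_0$ cuts the grid into thin horizontal layers that can slide, and each column of $A$ becomes a strut, or *track*, crossing these layers. The tracks can carry compressive forces proportional to $x$ when $x$ is feasible for (7). If the optimal value is positive, such forces arise. A zigzag in the tracks then makes them visible on a fixed fraction of the pixels.

The proof needs five lemmas. Scaling both weights scales the subgradients, so we assume $\alpha_1=1$ and $\alpha_0=\rho>1$. In this section, implied constants depend only on $\rho$, and $o(\cdot)$ refers to $n\to\infty$.

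### 3.1 The Layout

Let $d=\lfloor n/30\rfloor$. Replace $A$ by $\operatorname{diag}(A,I)$ and extend $c$ by zeros. The identity block has order $d$ or $d+1$, chosen so that the number $L$ of columns has the parity of $n$. This does not change $\operatorname{val}(c)$.

Number the rows $0,\dots,R-1$ and the columns $1,\dots,L$. Then $R$, $L$ and the number of ones are at most $2d+1$. Every feasible $x$ satisfies

$$0\le x_l\le1,\qquad d\le\langle\mathbf 1,x\rangle\le3d. \tag{8}$$

Put $M=R+2d$ and $J=\lceil2\rho\rceil$, and take
$$\Omega=\{0,\dots,n-1\}\times\{-J,\dots,n-1-J\}.$$
For large $n$, the last row has index at least $2M+1+J$. For $0\le m<M$, *layer* $m$ consists of the rows $2m$ and $2m+1$.

The steps of track $l$ are

$$s_{m,l}=\begin{cases}A_{m,l}&0\le m<R,\\ 1&R\le m<M,\ m-R\text{ even},\\ 0&R\le m<M,\ m-R\text{ odd}.\end{cases}$$

We set $s_{-1,l}=0$ and note that $s_{M-1,l}=0$. The positions of the tracks are

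$$i_{0,1}=2,\qquad i_{0,l+1}=i_{0,l}+7+2\sum_mA_{m,l},\qquad i_{m+1,l}=i_{m,l}+2s_{m,l}\quad(-1\le m<M).$$

The *zone* of track $l$ in layer $m$ is the interval of columns $[\,i_{m-1,l},\ i_{m+1,l}+2\,]$.

The difference $i_{m-1,l+1}-i_{m+1,l}$ is odd. It is at least $5$, since two consecutive steps with index at least $R$ are never both $1$. Moreover, $i_{M,L}\le20d+4$, and $n-1-i_{M,L}$ is even. Thus the zones of a layer are disjoint, and the $L+1$ remaining intervals have positive even length.

Split these intervals into consecutive pairs $(i,i+1)$. Call $i$ an *anchor* and $i+1$ its *partner*. Let $\Pi_m$ be the set of anchors of layer $m$, and put $\Pi_M=\{i_{M,1},\dots,i_{M,L}\}$.

A pixel is called a *cell* when we consider $\mathcal Ew$ and $q$ there, and a *node* when we consider $\nabla u-w$ and $p$. Table 1 classifies both.

| Type | Position |
|---|---|
| contact cell | $(i,2m-1)$ with $0\le m<M$ and $i_{m-1,l}\le i\le i_{m,l}$ for some $l$ |
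| stop cell | $(i_{M,l},2M-1)$ |
| open cell | all other cells in rows $-1,1,\dots,2M-1$, and all cells in rows $2M$, $2M+1$ |
| rigid cell | every cell that is neither open nor a stop, including the contacts |
| soft node | both nodes in an anchor column of a layer $m$ with $0<m<R$ |
| pinned node | both nodes in an anchor column of any other layer, and all nodes in rows $j<0$ or $j\ge2M$ |
| hard node | all other nodes |

Table 1: The types of cells and nodes.

**Lemma 2** *Let $0\le m<M$ and $i\in\Pi_{m+1}$. Then $i+1\notin\Pi_m\cup\Pi_{m+1}$, and neither $(i,2m+1)$ nor $(i+1,2m+1)$ is a contact.*

*Proof* If $m=M-1$, then $i+1$ lies in the same zone of layer $m$ as $i$, and row $2M-1$ has no contacts.

Let $m<M-1$, so that $i+1$ is a partner in layer $m+1$. The contact columns of row $2m+1$ lie in the zones of both layers $m$ and $m+1$. This gives the last claim. It also shows that $i+1$, if it lies outside the zones of layer $m$, lies in corresponding remaining intervals of the two layers. The left ends of these intervals have equal parity, so $i+1$ is then a partner in layer $m$ as well. □

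### 3.2 Displacements of the Layers

The strain $\mathcal Ew$ vanishes in row $2m$ if and only if

$$w(i,2m)=(a_m,\ b_m(i)),\qquad w(i,2m+1)=(a_m-\partial_xb_m(i),\ b_m(i)) \tag{9}$$

for a number $a_m$ and a function $b_m$. Suppose this holds in all layers and $w=0$ in rows $j<0$. Put $a_{-1}=0$, $b_{-1}=0$ and $\sigma_m=(a_m-a_{m+1})/2$. Then

$$(\mathcal Ew)(i,2m+1)=\big(-\partial_x\partial_xb_m(i),\ \ b_{m+1}(i)-b_m(i),\ \ \partial_xb_m(i)-\sigma_m\big) \tag{10}$$

for $-1\le m<M-1$. The formula also holds for $m=M-1$ in every column with $w(i,2M)=(a_M,b_M(i))$.

Given $a_0=0,a_1,\dots,a_M$, define $b_m$ on the zones by

$$b_m(i)=\begin{cases}b_{m-1}(i)&i_{m-1,l}\le i\le i_{m,l},\\ b_m(i_{m,l})+(i-i_{m,l})\sigma_m&i_{m,l}<i\le i_{m+1,l}+2.\end{cases} \tag{11}$$

**Lemma 3** *(i) Let $w$ vanish in rows $j<0$ and satisfy (9) and (11), with arbitrary $b_m$ outside the zones. Assume $w^1(i,2M)=a_M$ for $i\in\Pi_M$. Then $\mathcal Ew=0$ at all rigid cells below row $2M$. At the $l$-th stop,*

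$$\mathcal Ew=\big(0,\ w^2(i_{M,l},2M)-z_l,\ 0\big),\qquad z_l=\sum_{m=0}^{M-1}s_{m,l}(a_m-a_{m+1}).$$

*(ii) If a field $w$ vanishes at all soft and pinned nodes, and $\mathcal Ew$ vanishes at all rigid cells and stops, then $w=0$.*

*Proof* (i) By (11), $b_m$ is affine with slope $\sigma_m$ on $[i_{m,l},i_{m+1,l}+2]$. Also $b_{-1}=0$ and $\sigma_{-1}=0$. So the first and third entries of (10) vanish at contacts and stops. The second entry vanishes at contacts by the first line of (11). Finally, $b_m(i_{m+1,l})=b_{m-1}(i_{m,l})+2s_{m,l}\sigma_m$, and hence $b_{M-1}(i_{M,l})=z_l$.

(ii) The field has the form (9), with $a_M=0$ and $b_M=0$. Since it vanishes at both nodes of each anchor column, $a_m=0$, and $b_m$ vanishes at anchors and partners. In particular, all $\sigma_m$ are zero. Now (10) at contacts and stops gives (11). Induction from $b_{-1}=0$ shows that $b_m$ also vanishes on the zones. □

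### 3.3 The Background Image

Put $K=H^8$ and $P_m=K^{3m+1}$. Define signs at the nodes of the layers by

$$\varepsilon(i,2m)=\begin{cases}-1&\text{if }(i,2m-1)\text{ is a contact},\\ +1&\text{otherwise},\end{cases}\qquad \varepsilon(i,2m+1)=\begin{cases}+1&\text{if }(i,2m+1)\text{ is a contact},\\ -1&\text{otherwise}.\end{cases}$$

**Lemma 4** *There is an integer pair $(u^\circ,w^\circ)$, bounded by $H^{O(n)}$ and computable in NC, with the following properties.*

*(a) $\mathcal Ew^\circ=0$ at rigid cells and stops, and $\nabla u^\circ=w^\circ$ at soft and pinned nodes.*

*(b) At each open cell, $\mathcal Ew^\circ=\Lambda\big((0,1,0)+O(1/K)\big)$ for some $\Lambda\ge K/2$.*

*(c) At each hard node, $\nabla u^\circ-w^\circ=\Lambda\big((0,\varepsilon)+O(1/K)\big)$ for some $\Lambda\ge K/2$.*

*Proof* We drop the superscript $\circ$.

*Step 1: the field $w$ below row $2M$.* Set $w=0$ in rows $j<0$. Use (9) and (11) with $a_0=0$ and $\sigma_m=KP_m$. Let $b_m=2P_m$ at anchors and $b_m=P_m$ at partners. By induction,
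$$0\le b_m\le5KP_m,\qquad a_m=O(P_m/K^2).$$
Moreover, $b_m(i)\ge P_m$ unless $(i,2m-1)$ is a contact. Thus (10) gives (b) in rows $-1,1,\dots,2M-3$.

*Step 2: the image $u$ up to row $2M$.* Set $u=0$ in rows $j\le0$, and
$$u(i,j+1)=u(i,j)+w^2(i,j)+\lambda(i,j)\qquad(0\le j<2M),$$
with $\lambda$ to be chosen. Write $\nabla u-w=(\nu,\lambda)$ in these rows, and put $\nu(\cdot,2M)=\partial_xu(\cdot,2M)-a_M$. In the last column, $\nu=-a_m$ in layer $m$. In all other columns, (9) gives

$$\begin{aligned}\nu(\cdot,2m+1)&=\nu(\cdot,2m)+\partial_x\big(2b_m+\lambda(\cdot,2m)\big),\\ \nu(\cdot,2m+2)&=\nu(\cdot,2m+1)+\partial_x\lambda(\cdot,2m+1)+2KP_m.\end{aligned} \tag{12}$$

In row $2m$, choose $\lambda=0$ at anchors and $\lambda=2P_m\varepsilon$ elsewhere. In row $2m+1$, choose

$$\lambda(i,2m+1)=\begin{cases}0&i\in\Pi_m,\\ \lambda(i-1,2m+1)-\nu(i-1,2m+1)-2KP_m&i-1\in\Pi_{m+1},\\ K^2P_m\,\varepsilon(i,2m+1)&\text{otherwise}.\end{cases} \tag{13}$$

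The first two cases are disjoint by Lemma 2. We show by induction on $m$ that

$$\nu(\cdot,2m)=0\ \text{ on }\Pi_m,\qquad|\nu(\cdot,2m)|\le3P_m/K, \tag{14}$$

and verify (c) along the way. For $m=0$ we have $\nu(\cdot,0)=0$.

Assume (14) for some $m<M$. Then (c) holds in row $2m$. By (12), $|\nu(\cdot,2m+1)|\le11KP_m$. The function $2b_m+\lambda(\cdot,2m)$ equals $4P_m$ at anchors and partners, so $\nu(\cdot,2m+1)=0$ at anchors. A partner is either in the last column or followed by an anchor or the first column of a zone. In both of the latter, $b_m\le2P_m$. Hence $\nu(\cdot,2m+1)=O(P_m)$ at partners.

In the third case of (13), property (c) follows at once. In the second case, Lemma 2 gives $\varepsilon=-1$ at $(i-1,2m+1)$ and at $(i,2m+1)$. There are two possibilities.

- If $i-1\in\Pi_m$, then $i$ is a partner, $\lambda=-2KP_m$ and $\nu=O(P_m)$.
- If $i-1\notin\Pi_m$, the third case applies to $i-1$, since $\Pi_{m+1}$ contains no consecutive columns. Then $\lambda=-K^2P_m+O(KP_m)$ and $\nu=O(KP_m)$.

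Thus (c) holds in row $2m+1$, and $|\lambda(\cdot,2m+1)|\le K^2P_m+13KP_m$. By (12) and (13), $\nu(\cdot,2m+2)$ vanishes on $\Pi_{m+1}$ and is bounded by $3K^2P_m=3P_{m+1}/K$. This completes the induction. We also obtain $u(\cdot,2M)=O(P_M/K)$.

*Step 3: the top rows.* Let $b_M(i_{M,l})=b_{M-1}(i_{M,l})$, and $b_M=P_M$ in all other columns. Put

$$u(i,2M+1)=u(i,2M)+b_M(i),\qquad u(i,j)=KP_M+(j-2M-2)K^2P_M\quad(j\ge2M+2).$$

Set $w=\nabla u$ in rows $2M$ and $2M+1$, and $w=(0,K^2P_M)$ above them. By (14), $w^1(i,2M)=a_M$ on $\Pi_M$. Lemma 3(i) therefore gives the first part of (a).

At the open cells in rows $2M-1$, $2M$ and $2M+1$, the second entry of $\mathcal Ew$ is $P_M$, $KP_M$ and $K^2P_M$, respectively, up to a factor $1+O(1/K)$. The other entries are $O(P_M/K)$, $O(P_M)$ and $O(P_M)$, respectively. This completes (b).

Finally, subtract $jK^2P_M$ from $u(i,j)$ and $K^2P_M$ from $w^2$ on all of $\Omega$. This makes $\nabla u-w$ vanish in the last row. It changes neither $\mathcal Ew$ nor the other values of $\nabla u-w$.

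The recursions form a unit triangular linear system with $O(N)$ unknowns and small integer coefficients. Its right-hand sides are small integer combinations of powers $H^{O(n)}$. Such a system can be solved in NC [5]. □

### 3.4 Two Admissible Stresses

We first construct the stress of a track under unit compression.

**Lemma 5** *There are fields $\varphi_1,\dots,\varphi_L$ with disjoint supports and $\|\varphi_l\|_\infty\le2$, such that $\varphi_l$ equals $(0,-1,0)$ at the $l$-th stop, is otherwise supported on rigid cells, and satisfies*

$$\langle\mathcal Ew,\varphi_l\rangle=w^2(i_{0,l},-1)-w^2(i_{M,l},2M)+\sum_{m=0}^{M-1}(s_{m,l}-s_{m-1,l})\,w^1(i_{m+1,l}+3,2m) \tag{15}$$

*for all $w$. Here $i_{m+1,l}+3$ is an anchor of layer $m$.*

*Proof* Write $\mathcal Ew=(E^1,E^2,E^3)$. Then

$$\begin{aligned}w^2(i,j+1)-w^2(i,j)&=E^2(i,j),\\ (w^1+w^2)(i+1,j+1)-(w^1+w^2)(i,j)&=2E^3(i,j)+E^1(i,j+1)+E^2(i+1,j).\end{aligned}$$

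Join $(i_{0,l},-1)$ to $(i_{0,l},0)$ by a vertical edge. Then join $(i_{m,l},2m)$ to $(i_{m+1,l},2m+2)$ by two vertical edges if $s_{m,l}=0$, and by two diagonal edges if $s_{m,l}=1$. Add the corresponding identities and change the sign. The left side becomes the right side of (15), except that $w^1$ is evaluated at $(i_{m,l},2m)$. Move this evaluation to the anchor by means of $\partial_xw^1=E^1$ in row $2m$.

The cells used are the contacts and the stop of track $l$, and cells of its zones in even rows. No entry of a cell is used twice, so $\varphi_l$ has entries in $\{0,\pm1\}$. The last edge is vertical, which gives the value at the stop. □

Put $\kappa=H^{-4}$ and $\tau=\min\{1,\rho-1\}/24$. Define the test image

$$g(i,j)=\begin{cases}-1&\text{if }(i,j)\text{ lies in a partner column of a layer }m>R\text{ with }m-R\text{ odd},\\ 0&\text{otherwise}.\end{cases}$$

There are $d$ such layers, which we call *display layers*. By Lemma 2,

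$$\nabla g=(-1,0)\ \text{ at pinned nodes of display layers},\qquad\nabla g=0\ \text{ at all other pinned nodes}. \tag{16}$$

**Lemma 6** *Let $x$ be feasible for (7). There are admissible fields $q^{(0)},q^{(1)}$ such that, for $\iota=0,1$ and $p^{(\iota)}=\mathcal E^*q^{(\iota)}$:*

*(a) $q^{(\iota)}=\rho\,\mathcal Ew^\circ/|\mathcal Ew^\circ|$ at open cells, and $p^{(\iota)}=(\nabla u^\circ-w^\circ)/|\nabla u^\circ-w^\circ|$ at hard nodes.*

*(b) $p^{(\iota)}=(0,\varepsilon)+O(\kappa)$ at soft nodes.*

*(c) $q^{(\iota)}=(0,\rho-\iota\tau x_l,0)+O(\kappa)$ at the $l$-th stop.*

*(d) $\langle g,r(q^{(0)})\rangle=o(1)$ and $\langle g,r(q^{(1)})\rangle\ge\tau d^2-o(1)$.*

*Proof* *Step 1: a reference field.* Define a scalar function $t$ in the rows $-1,\dots,2M+1$ by

$$t=\begin{cases}\rho&\text{at open cells and stops},\\ \rho-2&\text{at contacts},\\ \rho-1,\quad\rho-1+\kappa,\quad\rho-\frac12&\text{at }(i,2m),\ 0\le m<M,\text{ for a hard, soft, pinned node, respectively.}\end{cases}$$

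Extend it linearly to zero:
$$t(i,-1-j)=(1-j/J)\,t(i,-1)\quad(0\le j<J),\qquad t(i,2M+1+j)=\max\{0,1-j/J\}\,\rho\quad(j\ge0).$$

Then $\mathcal E^*(0,t,0)=(0,\ t(i,j-1)-t(i,j))$, where $t$ is read as zero below $\Omega$. This vector equals $(0,\varepsilon)$ at hard nodes and $(0,(1-\kappa)\varepsilon)$ at soft nodes. It has norm at most $\frac12$ at pinned nodes. At rigid cells,
$$|t|\le\rho-\min\{\tfrac13,\rho-1\}\le\rho-8\tau .$$

Let $\bar q=(0,t,0)+\kappa\sum_l\varphi_l$. By (15), the added term does not change $\mathcal E^*$ at hard nodes. At soft nodes it adds a horizontal component of size at most $\kappa$, so that $|\mathcal E^*\bar q|\le1-\kappa/2$ there. At stops, $\bar q=(0,\rho-\kappa,0)$. Hence every constraint other than those at open cells and hard nodes holds with a margin of at least $\kappa/2$.

*Step 2: exact equilibrium.* Replace $\bar q$ at open cells by $\rho\,\mathcal Ew^\circ/|\mathcal Ew^\circ|$. By Lemma 4, this is a change of $O(1/K)$, and the second equation in (a) then holds up to $O(1/K)$.

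Consider the map that sends a field $q$ supported on rigid cells and stops to the values of $\mathcal E^*q$ at hard nodes. Its adjoint is injective by Lemma 3(ii), so the map is onto. Its matrix has at most $2N$ rows, each with at most four non-zero entries, all equal to $\pm1$. By Cramer's rule and Hadamard's inequality, it has a right inverse of norm $O(N4^N)$ in the maximum norm.

The remaining error can therefore be removed by a correction of size $O(N4^N/K)=o(\kappa)$. The margins from Step 1 absorb both changes. The result is the admissible field $q^{(0)}$.

*Step 3: loading the tracks.* Let $\varphi=\tau\sum_lx_l\varphi_l$. In a layer $m$ with $0<m<R$, the field $\mathcal E^*\varphi$ consists of the horizontal forces $\tau x_l(A_{m,l}-A_{m-1,l})$ in row $2m$. They sum to zero, and their partial sums are bounded by $\tau$, because $Ax=\mathbf 1$ and $x\ge0$.

Let $\psi^1(i,2m)$ be the sum of these forces over the columns up to $i$. Let all other entries of $\psi$ vanish. Then $\mathcal E^*\psi$ cancels these forces. Put
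$$q^{(1)}=q^{(0)}+\varphi+\psi .$$

The field $p$ changes only at pinned nodes, by at most $\tau$. The field $q$ changes by at most $3\tau$ at rigid cells, by $(0,-\tau x_l,0)$ at stops, and not at all at open cells. So $q^{(1)}$ is admissible, and (a)–(c) hold.

*Step 4: the test values.* We have $\langle g,r(q^{(\iota)})\rangle=\langle\nabla g,p^{(\iota)}\rangle$, and the first component of $p^{(0)}$ is $O(\kappa)$. Let $i$ be a partner in a display layer $m$. Then $\partial_yg=-1$ at $(i,2m-1)$ and $\partial_yg=1$ at $(i,2m+1)$. Both nodes are hard with $\varepsilon=-1$, where we use Lemma 2 for the first one. Their contributions cancel up to $O(\kappa)$. Thus $\langle g,r(q^{(0)})\rangle=O(\kappa N)=o(1)$.

In a display layer, $s_{m,l}-s_{m-1,l}=-1$. From (15), (16) and (8),
$$\langle\nabla g,p^{(1)}-p^{(0)}\rangle=d\,\tau\sum_lx_l\ge\tau d^2. \qquad\square$$

### 3.5 Proof of Theorem 2

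Let $\chi$ be the indicator function of the rows $2m+1$ with $0<m<R$. Define

$$f_0=u^\circ+H^4\chi,\qquad\pi_l=(i_{M,l},2M+1).$$

The claims on size and computability follow from Lemma 4.

Given $c$, let $x$ maximize $\langle c,x\rangle/\langle\mathbf 1,x\rangle$ over the feasible set, and let $\theta$ be the maximum. Then $|\theta|\le1$. By (8), $\theta$ has the sign of $\operatorname{val}(c)$, and $|\theta|\ge|\operatorname{val}(c)|/(3d)$.

The linear program with cost $c-\theta\mathbf 1$ has value zero, attained at $x$. By duality, there is $y\in\mathbf R^R$ with

$$\langle\mathbf 1,y\rangle=0,\qquad e:=A^{\mathsf T}y+\theta\mathbf 1-c\ge0,\qquad x_le_l=0\ \text{ for all }l. \tag{17}$$

The last condition follows from the first two. By Cramer's rule, we may take $\|y\|_\infty\le2\cdot R!$.

We turn $y$ into a displacement $(v,\omega)$. Put

$$v=-\sum_lc_l\mathbf 1_{\{\pi_l\}}-\frac\theta d\,g .$$

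Let $\omega=0$ in rows $j<0$ and $\omega=\nabla v$ in rows $j\ge2M$. In the layers, define $\omega$ by (9) and (11), with $b_m=0$ outside the zones and

$$a_m=\begin{cases}y_0+\dots+y_{m-1}&0\le m\le R,\\ \theta/d&R<m\le M,\ m-R\text{ odd},\\ 0&R<m\le M,\ m-R\text{ even}.\end{cases}$$

Since $a_0=a_R=a_M=0$, property (16) gives $\nabla v=\omega$ at all pinned nodes. In Lemma 3(i), we have $z_l=-(A^{\mathsf T}y)_l-\theta$ and $\omega^2(i_{M,l},2M)=-c_l$. So $\mathcal E\omega=0$ at rigid cells, and $\mathcal E\omega=(0,e_l,0)$ at the $l$-th stop. All values of $v$ and $\omega$ are $O(n\cdot n!)=O(H)$.

Now set $\hat u=f_0+Hv$ and $\hat w=w^\circ+H\omega$. We claim that

$$\mathfrak G(\hat u,\hat w;q^{(\iota)})=O(N)\qquad(\iota=0,1). \tag{18}$$

Indeed, each term of (5) is $O(1)$:

- At rigid cells and pinned nodes, the term vanishes.
- At open cells and hard nodes, use (6) and Lemma 6(a), with the background vector as $X$. Here $|X|\ge cH^8$ for an absolute constant $c>0$, and $Z=O(H^4)$.
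- At soft nodes, $\nabla\hat u-\hat w=(0,H^4\varepsilon)+O(H^2)$. By (6) and Lemma 6(b), the term is $O(1)+O(\kappa H^4)$.
- At the $l$-th stop, Lemma 6(c) shows that the term is $He_l(\iota\tau x_l+O(\kappa))$. By (17), this is $O(\kappa H^2)$.

By construction, $f_c=\hat u+\mu g$ with $\mu=H\theta/d$. If $|\operatorname{val}(c)|\ge8^NS/H$, then $|\mu|\ge8^NS/N$. Lemma 1 and (18) give

$$\operatorname{sign}(\theta)\,\langle g,r-r(q^{(\iota)})\rangle\ge-O(N^28^{-N})\qquad(\iota=0,1).$$

For $\theta<0$, take $\iota=0$ and obtain $\langle g,r\rangle\le o(1)\le\gamma N$. For $\theta>0$, take $\iota=1$ and obtain
$$\langle g,r\rangle\ge\tau d^2-o(1)\ge4\gamma N .$$
The last step holds for large $n$, since $d^2\ge N/950$ and $24\cdot950<25000$. □

## 4 Lower Bounds for Denoising

We return to general weights $\alpha_0>\alpha_1$ and put $S=\max\{1,4\alpha_1\}$. Suppose $u$ satisfies (2) for the datum $f_c$. Then
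$$|\langle g,u-u^*\rangle|\le\|g\|_2\|u-u^*\|_2\le\gamma\alpha_1N .$$
By (4), Theorem 2 applies with $h=u^*$ and $r=f_c-u^*$. For any fixed rational $\beta\in(2\gamma\alpha_1,3\gamma\alpha_1)$, we conclude that

$$\operatorname{sign}\big(\langle g,f_c-u\rangle-\beta N\big)=\operatorname{sign}\operatorname{val}(c)\qquad\text{whenever }|\operatorname{val}(c)|\ge8^NS/H. \tag{19}$$

### 4.1 P-Hardness

*Proof of Theorem 1(i) and (ii).* Evaluating a Boolean circuit of NOR gates is P-complete [11]. We write the standard linear program for it in the form (7).

For each wire, introduce non-negative variables with $x+\bar x=1$. For an input wire, add $x=1$ or $\bar x=1$, according to its value. For a gate $z=\mathrm{NOR}(x,y)$, introduce three slack variables and the equations

$$z+x+s=1,\qquad z+y+s'=1,\qquad s+\bar y+s''=1 .$$

These say that $z\le1-x$, $z\le1-y$ and $z\ge1-x-y$. So the only feasible point is the evaluation of the circuit. The objective $x_{\rm out}-\bar x_{\rm out}$ has value $\pm1$.

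Choose $n\ge n_0$ proportional to the size of the circuit, and $H=8^N\lceil S\rceil$. The integer image $f_c$ has $O(N^{3/2})$ bits per pixel and is computable in NC. By (19), any $u$ satisfying (2) determines the output of the circuit. This proves (i).

For (ii), convexity gives

$$\langle g,r\rangle\le\mathrm{TGV}(f_c+g)-\mathrm{TGV}(f_c)\le\langle g,r'\rangle$$

for $r\in\partial\,\mathrm{TGV}(f_c)$ and $r'\in\partial\,\mathrm{TGV}(f_c+g)$. Theorem 2 applies to both subgradients. The difference is therefore at most $\gamma\alpha_1N$ or at least $4\gamma\alpha_1N$, according to the output. Two evaluations with error at most $\gamma\alpha_1N/2$ distinguish these cases. □

### 4.2 An Unconditional Bound on the Number of Iterations

**Definition 1** A *method of size $Q$* keeps a list of real numbers, which initially consists of the pixel values of $f$. In one iteration, it evaluates at most $Q$ rational functions and appends their values to the list. Each function is a quotient of real polynomials of degree at most $Q$ in at most $Q$ entries of the list, and its denominator must not vanish at these entries. The output consists of $N$ entries of the list. The choice of the functions, the decision to stop and the choice of the output may depend arbitrarily on $N$ and on the signs of all values computed so far.

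*Remark 1* Take $Q$ polynomial in $N$. By Cramer's rule, one iteration can solve a nonsingular linear system of polynomial size whose coefficients were computed earlier. It can therefore perform a Gauss-Seidel sweep, a Fourier-based solve, a linear multigrid cycle or an exact Newton step, with image-dependent matrices.

Projections onto Euclidean balls involve square roots. They can be computed to $B$ bits relative to the radius by two iterations of size $O(N+B)$, for arguments of any magnitude. The first iteration tests whether the argument $z$ lies in the ball and finds its largest component $z_*$. The second applies a polynomial approximation of $t^{-1/2}$ on $[1,4]$ to $t=|z|^2/z_*^2$.

The model thus contains the TGV algorithms of [7], with projections computed to any polynomial number of bits. It also contains the TV method of Proposition 1(i), for which the necessary precision depends only on $\gamma$.

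*Proof of Theorem 1(iii).* *Step 1: a linear program with many sign changes.* For an integer $D\ge1$, consider the constraints

$$0\le x_0\le1,\qquad0\le x_j\le\min\{2x_{j-1},\,2-2x_{j-1}\}\quad(j=1,\dots,D).$$

Let $F_D(x_0)$ be the maximum of $\sum_{j=1}^D4^{-j}x_j$ for fixed $x_0$. We claim that $F_D$ is the piecewise linear interpolant of $x(1-x)$ on $2^{-D}\mathbf Z\cap[0,1]$. This is true for $F_0=0$. If it holds for $D-1$, then $y\mapsto y+F_{D-1}(y)$ is non-decreasing. Hence
$$F_D(x)=\tfrac14\big(y+F_{D-1}(y)\big),\qquad y=\min\{2x,2-2x\}.$$
The claim follows from the identity $\frac14(y+y(1-y))=x(1-x)$.

For $\xi\in[0,1]$, maximize

$$\sum_{j=1}^D4^{-j}x_j+(2\xi-1)x_0+\big(4^{-D}/8-\xi^2\big)$$

over all variables. The maximum is attained with $x_0\in2^{-D}\mathbf Z$ and equals

$$4^{-D}/8-\operatorname{dist}(\xi,2^{-D}\mathbf Z)^2 .$$

At the $2^{D+1}+1$ *test points* $\xi\in2^{-D-1}\mathbf Z\cap[0,1]$, this value alternates between $4^{-D}/8$ and $-4^{-D}/8$.

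To obtain the form (7), use $x_0+\bar x_0=1$, one variable fixed to $1$ for the constant term, and for each $j\ge1$ the equations

$$\begin{gathered}x_j+\bar x_j=1,\qquad h_j+\bar h_j=1,\qquad h_j'+\bar h_j=1,\qquad h_j+h_j'+\bar x_j=1,\\ h_j+\bar x_{j-1}+s_j=1,\qquad h_j+x_{j-1}+s_j'=1 .\end{gathered}$$

The matrix has $15D+3$ ones. The cost vector $c(\xi)$ is a polynomial of degree two in $\xi$, with $\|c(\xi)\|_\infty\le1$.

Take $D=\lfloor(\lfloor n/30\rfloor-3)/15\rfloor$, so that $D+1\ge n/500$ for large $n$. Let $H$ be the least power of two that is at least $8^{N+1}4^DS$. At the test points, $f_{c(\xi)}$ is an integer image with $O(N^{3/2})$ bits per pixel, and (19) applies.

*Step 2: counting branches.* Run the method on these images. Append one iteration that evaluates $\langle g,f-u\rangle-\beta N$, which is possible since $Q\ge2N$.

We show by induction that, after iteration $j$, the test points can be divided into blocks of consecutive points with two properties. On each block, all computed signs are constant. On each block, every entry of the list is a fixed rational function of $\xi$ of degree at most $2Q^{2j}$.

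Initially there is one block, and the degrees are at most $2$. On a given block, the method selects the same functions in the next iteration. Putting at most $Q$ arguments over a common denominator multiplies the degree by at most $Q$, and so does substituting them into a selected function. This gives the degree bound. The new functions that are not identically zero have at most $4Q^{2j+1}$ zeros and poles in total. So iteration $j$ divides each block into at most $8Q^{2j+1}+1\le Q^{2j+2}$ blocks.

After $k+1$ iterations there are at most $Q^{(k+1)(k+4)}$ blocks. By (19), the last computed sign alternates along the test points, so each block is a single point. Hence

$$(k+3)^2\log_2Q\ \ge\ (k+1)(k+4)\log_2Q\ \ge\ D+1\ \ge\ n/500. \qquad\square$$

*Remark 2* Theorem 2 holds for every image within distance $S$ of $f_c$. Given a noise amplitude $\varsigma\le2^N$, one may replace $S$ by $S+\varsigma$ without changing the order of the bit length. The reduction for (i) then remains correct when an arbitrary perturbation bounded by $\varsigma$ is added to the datum. The proof of (iii) remains correct when any fixed perturbation of this size is added to all test images.

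## 5 Discussion and Conclusions

For discrete isotropic TGV with $\alpha_0>\alpha_1$, a coarse approximation of the denoised image already decides linear programs. Within Definition 1 and for polynomial $Q$, no choice of preconditioner, step sizes or acceleration yields a bound
$$N^{-1}\|u^k-u^*\|_2^2\le\alpha_1^2\,\epsilon_k,\qquad\epsilon_k\to0,$$
that is uniform over all images. TV admits such a bound with $\epsilon_k=O(1/k^2)$. The reason for the difference is that the field $w$ does not enter the fidelity term. It can therefore move by large amounts and transmit constraints across the whole image.

The result has definite limits. It is a worst-case statement with a small tolerance $\gamma$ and exponentially large contrast. Equivalently, it concerns images with values in $[0,1]$ and exponentially small weights. By Proposition 1(ii), it cannot hold for 8-bit images and fixed weights, and it does not exclude rates whose constants depend on the image. Part (iii) allows square roots to high finite precision, but not exact ones.

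The construction also uses the forward-difference discretization, and we make no claim for other discretizations or for the continuous functional. Finally, the problem is easy for $\alpha_0/\alpha_1\le1/4$ and hard for $\alpha_0/\alpha_1>1$. The location of the transition between these ratios remains open.

## References

1. Allamigeon X, Benchimol P, Gaubert S, Joswig M (2018) Log-barrier interior point methods are not strongly polynomial. SIAM Journal on Applied Algebra and Geometry 2(1):140–178
2. Beck A, Teboulle M (2009) A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM Journal on Imaging Sciences 2(1):183–202
3. Beck A, Teboulle M (2009) Fast gradient-based algorithms for constrained total variation image denoising and deblurring problems. IEEE Transactions on Image Processing 18(11):2419–2434
4. Ben-Tal A, Nemirovski A (2001) On polyhedral approximations of the second-order cone. Mathematics of Operations Research 26(2):193–205
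5. Berkowitz SJ (1984) On computing the determinant in small parallel time using a small number of processors. Information Processing Letters 18(3):147–150
6. Bredies K, Kunisch K, Pock T (2010) Total generalized variation. SIAM Journal on Imaging Sciences 3(3):492–526
7. Bredies K, Sun H (2014) Preconditioned Douglas-Rachford algorithms for TV and TGV regularized variational imaging problems. SFB-Report 2014-009, University of Graz
8. Bredies K, Sun H (2016) Accelerated Douglas-Rachford methods for the solution of convex-concave saddle-point problems. arXiv:1604.06282
9. Chambolle A, Pock T (2011) A first-order primal-dual algorithm for convex problems with applications to imaging. Journal of Mathematical Imaging and Vision 40(1):120–145
10. Dobkin D, Lipton RJ, Reiss S (1979) Linear programming is log-space hard for P. Information Processing Letters 8(2):96–97
11. Greenlaw R, Hoover HJ, Ruzzo WL (1995) Limits to Parallel Computation: P-Completeness Theory. Oxford University Press
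12. Itai A (1978) Two-commodity flow. Journal of the ACM 25(4):596–611
13. Kyng R, Zhang P (2017) Hardness results for structured linear systems. arXiv:1705.02944
14. Mulmuley K (1999) Lower bounds in a parallel model without bit operations. SIAM Journal on Computing 28(4):1460–1509
15. Temam R (1985) Mathematical Problems in Plasticity. Bordas
16. Valkonen T, Pock T (2015) Acceleration of the PDHGM on strongly convex subspaces. arXiv:1511.06566
17. Yarotsky D (2017) Error bounds for approximations with deep ReLU networks. Neural Networks 94:103–114
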